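# Metastable Chain-of-Thought Beyond the Perturbative Regime: Sharp Hitting Times and Optimal Speedups from RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of thought (CoT) mixes many routine steps with a few hard ones. Kim, Wu, Lee and Suzuki (2025) model it by a Markov chain with $K$ dense clusters of size $M$, joined by sparse edges of probability $\varepsilon$. They prove that the target is reached in $\widetilde\Theta(KM/\varepsilon)$ expected steps when $\varepsilon\lesssim M^{-1}(\log M)^{-4}$ and $K\le\mathrm{poly}(M)$. In that range, reinforcement learning (RL) can reduce the time to $\widetilde\Theta(KM^2)$. We prove the sharp bound $\Theta(KM/\varepsilon)$ for all $\varepsilon\le 1/2$ and all $K$, under a weaker assumption on the clusters, and we identify the leading term up to an optimal remainder $O(KM)$. We then determine what reweighting the sparse edges can achieve when only the pretrained model is assumed to explore well. (1) Raising $\varepsilon$ uniformly to $\delta$ has worst-case hitting time $(KM/\delta)e^{\Theta(1+\delta^2K)}$, so it can slow reasoning exponentially. (2) Rescaling the *stationary flows* instead gives $\Theta(KM/\delta)$ up to constant $\delta$. This yields $\Theta(KM)$, which is optimal even among adaptive reweightings.

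## 1 Introduction

Large language models solve difficult problems by generating intermediate steps (Wei et al., 2022). Their performance improves with inference-time search and with RL (Snell et al., 2024; Guo et al., 2025). Two basic questions are how long a pretrained model needs to reach a conclusion, and how much of this time fine-tuning can remove.

Kim et al. (2025) study these questions in a metastable Markov model. Easy steps move within one of $K$ clusters of about $M$ states. Hard steps cross between clusters and have probability of order $\varepsilon$. Their central result (Theorem 3.2 there) gives an expected hitting time of $\widetilde\Theta(KM/\varepsilon)$, provided that
$$\varepsilon\le\varepsilon_{\max}=\Theta\big(M^{-1}(\log M)^{-4}\big),\qquad K\le \mathrm{poly}(M).$$
Search then locates the hard steps, and RL raises their probability to $\varepsilon_{\max}$. Later work treats other graphs and learning problems (Wei and Kim, 2026; Wang et al., 2026). To our knowledge, it does not sharpen this theorem.

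The theorem leaves two questions open.

- *How far does the hitting-time law extend?* The cutoff $\varepsilon_{\max}$ comes from comparing whole trajectories with those of the uncoupled chain. It stops the guarantee for RL at $\widetilde\Theta(KM^2)$, although there are only $\Theta(KM)$ states.
- *Does fine-tuning preserve exploration?* The theorem assumes that every cluster is easy to reach from every other. To apply it after RL, one needs this property for the fine-tuned model too.

### 1.1 Our Contributions

We answer both questions, without assuming reversibility.

- In Section 2, we show that collapsing each cluster to a point preserves all commute times between clusters up to a factor $e^{O(\varepsilon)}$. The error does not depend on the number or arrangement of the clusters.
- In Section 3, we prove our main result, the law $\Theta(KM/\varepsilon)$ for all $\varepsilon\le1/2$ and all $K$, together with its leading term. We show that uniform boosting is guaranteed to preserve this law only up to level $K^{-1/2}$. We then give a different boost, reachable by PPO-Clip, that attains $\Theta(KM)$.
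- In Section 4, we obtain a distilled model with hitting time $O(K)$, without the assumption on entry points made in earlier work.
- In Section 5, we prove a matching lower bound for adaptive guidance, and we find the optimal hitting time after reweighting for an arbitrary cluster graph.

Appendix A discusses further related work. Appendices B–E contain the proofs, none of which uses a result of Kim et al. (2025).

## 2 Coarse-Graining Metastable Reasoning

### 2.1 The Cluster Model

The finite state space $S$ is partitioned into $K\ge2$ clusters $C_1,\dots,C_K$ of size $\Theta(M)$. We write $[x]$ for the index of the cluster containing $x$. Easy steps follow a kernel $p^0$ whose closed irreducible classes are the $C_k$, with stationary laws $\mu_k$. Hard steps form a set $E_s$ of directed *sparse edges* between different clusters. They induce a directed *cluster graph* $\Gamma$ on $\{1,\dots,K\}$.

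For weights $w\ge0$ supported on $E_s$, define
$$a(x)=\sum_y w(x,y),\qquad |w|=\max_x a(x),\qquad p_w(x,y)=(1-a(x))\,p^0(x,y)+w(x,y).$$
We call $w$ *admissible* if $|w|\le1/2$ and $p_w$ is irreducible. The pretrained model is $p^\varepsilon=p_{\varepsilon b}$, where $b$ is fixed and normalized so that $|b|\le1$.

Let $\tau_B$ be the first time $t\ge0$, and $\tau_B^+$ the first time $t\ge1$, at which the chain is in $B$. Put
$$H(x,y)=\mathbb E_x\tau_y,\qquad T(x,y)=H(x,y)+H(y,x),\qquad t_{\rm hit}=\max_{x,y}H(x,y).$$
Superscripts indicate the kernel when needed. All implied constants depend only on the constant $A$ in the following assumptions.

**Assumption 1 (dense clusters).** We have $\mu_k(x)\le A/M$ for $x\in C_k$, and $h:=\max_k\max_{x,y\in C_k}H^0(x,y)\le AM$.

**Assumption 2 (sparse edges).** The graph $\Gamma$ is strongly connected, at most $A$ sparse edges leave each cluster, and $b\ge1/A$ on $E_s$.

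These follow from Assumptions 1–2 of Kim et al., whose out-degree parameters are constants, after rescaling $\varepsilon$ by a constant (Lemma B.1). They require a constant pseudo-spectral gap in every cluster. Our version also admits slowly mixing clusters, such as directed cycles.

### 2.2 Reasoning Task

The reasoner receives $(X_{\rm in},X_{\rm out})\sim\mathcal D$ and runs from $X_{\rm in}$ until it hits $X_{\rm out}$. We abbreviate its mean cost by $\mathbb E_{\mathcal D}H$. Let $d(x,y)$ be the distance from $[x]$ to $[y]$ in $\Gamma$, which is the least number of hard steps needed. The next two assumptions are those of Kim et al.

**Assumption 3 (difficulty).** $\mathbb E_{\mathcal D}\,d(X_{\rm in},X_{\rm out})\ge K/A$.

**Assumption 4 (uniform escape at level $\varepsilon$).** Under $p^\varepsilon$, for all $k\neq\ell$,
$$q_\star^\varepsilon(k,\ell):=\sum_{x\in C_k}\mu_k(x)^2\,\mathbb P_x(\tau_{C_\ell}<\tau_x^+)\ \ge\ \frac{\varepsilon}{AM}.$$

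### 2.3 The Aggregated Chain

Let $w$ be admissible and let $\pi$ be the stationary law of $p_w$. The classical *aggregated chain* (Simon and Ando, 1961; Meyer, 1989) has kernel
$$\bar p_w(k,\ell)=\frac1{\pi(C_k)}\sum_{x\in C_k,\,y\in C_\ell}\pi(x)p_w(x,y).$$
Denote its hitting and commute times by $\bar H$ and $\bar T$. We measure the coupling between clusters by
$$r_k=\sum_{x\in C_k}\mu_k(x)a(x),\qquad \theta=h\max_k r_k,\qquad \eta=4\theta e^{4\theta}.$$
The following theorem needs none of Assumptions 1–4.

**Theorem 2.1 (coarse-graining).** Let $w$ be admissible and $T_{\max}=\max_{z,z'}T(z,z')$. For $x\in C_k$ and $y\in C_\ell$ with $k\ne\ell$,
$$\left|\log\frac{T(x,y)}{\bar T(k,\ell)}\right|\le4\eta,\qquad |H(x,y)-\bar H(k,\ell)|\le5\eta\sqrt{\bar T(k,\ell)\,T_{\max}}.$$

The sequence of visited clusters is generally not Markov, because the exit from a cluster depends on the entry point. A coupling argument would pay for this at every hard step. Our proof instead uses the fact that $p_w$ and $\bar p_w$ carry exactly the same stationary flows between clusters. This allows the local errors to be absorbed into a single Dirichlet energy.

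**Corollary 2.2.** Under Assumptions 1–2, every admissible $w$ with $|w|\le\delta\le1/2$ satisfies $\theta,\eta=O(\delta)$ and
$$t_{\rm hit}(p_w)=\Theta(t_{\rm hit}(\bar p_w)),\qquad \max_{x,y\in S}|H(x,y)-\bar H([x],[y])|=O(\delta)\,t_{\rm hit}(\bar p_w).\tag{1}$$
Moreover, for $p^\varepsilon$ with $\varepsilon\le1/2$ and all $k\ne\ell$,
$$\pi(C_k)\,q_\star^\varepsilon(k,\ell)\,\bar T(k,\ell)=e^{O(\varepsilon)}.\tag{2}$$

## 3 RL Achieves the Optimal Hitting Time

### 3.1 Hitting Time of the Base Model

**Theorem 3.1 (sharp expected hitting time).** Suppose Assumptions 1–2 hold. For every $K\ge2$ and $0<\varepsilon\le1/2$, the chain $p^\varepsilon$ has the following properties.

1. $t_{\rm hit}=\Theta\big(\max_{k\ne\ell}\,[\pi(C_k)q_\star^\varepsilon(k,\ell)]^{-1}\big)$.
2. Under Assumption 4, $t_{\rm hit}=O(KM/\varepsilon)$ and $H(x,y)=\bar H([x],[y])+O(KM)$ for all $x,y$.
3. Under Assumptions 3 and 4,
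$$\mathbb E_{\mathcal D}H=\Theta\!\left(\frac{KM}{\varepsilon}\right)\qquad\text{and}\qquad \mathbb E_{\mathcal D}H=(1+O(\varepsilon))\,\mathbb E_{\mathcal D}\bar H([X_{\rm in}],[X_{\rm out}]).$$

Part 3 contains Theorem 3.2 of Kim et al. It removes the logarithmic factors and the restriction on $K$, and it enlarges the range of $\varepsilon$ by a factor of order $M(\log M)^4$. The remainder $O(KM)$ in part 2 cannot be improved (Remark C.3).

### 3.2 Uniform Boosting Can Destroy Exploration

The search and RL procedures of Kim et al. replace $p^\varepsilon$ by $p^\delta$ for some $\delta>\varepsilon$. If Assumption 4 also holds at level $\delta$, Theorem 3.1 applies to the result. The next theorem shows what happens when it is known only for the base model.

**Theorem 3.2 (uniform boosting).** Let $0<\delta\le1/2$.

1. Suppose Assumptions 1–2 hold, and Assumption 4 holds at some level $\varepsilon\le\delta$. Then
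$$t_{\rm hit}(p^\delta)\le O(KM/\delta)\,e^{O(\delta^2K)}.$$
2. Suppose $M\ge3$ and $\delta^2K$ exceeds an absolute constant. There is an instance that satisfies Assumptions 1–3, and Assumption 4 at every level $\varepsilon\le K^{-1/2}$, with $A$ an absolute constant, such that
$$\mathbb E_{\mathcal D}H^\delta\ge\Omega(KM/\delta)\,e^{\Omega(\delta^2K)}.$$
This instance also satisfies the original Assumptions 1–2 of Kim et al.

Boosting favors the exit nearest to the entry point by an amount of order $\delta$. Across many clusters, these small biases can form a trap. For example, take $K=M^3$, $\varepsilon=K^{-1/2}$ and $\delta=\varepsilon_{\max}$. A polynomial hitting time then becomes $\exp(\Omega(M/\log^8M))$. This does not contradict the earlier hitting-time theorem, since Assumption 4 fails at level $\delta$. It shows that the fine-tuned model need not inherit that assumption.

### 3.3 Boosting Stationary Flows

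We avoid the trap by extrapolating the stationary flow of the base model. Let $\pi$ be the stationary law of $p^\varepsilon$, let $\lambda=\delta/\varepsilon$, and put $\nu(x)=\pi(C_k)\mu_k(x)$ for $x\in C_k$. Define
$$\pi^\sharp=\nu+\lambda(\pi-\nu),\qquad \kappa(x)=\frac{\lambda\pi(x)}{\pi^\sharp(x)},\qquad w^\sharp(x,y)=\kappa(x)\,\varepsilon b(x,y),\qquad p^\sharp=p_{w^\sharp}.\tag{3}$$
Uniform boosting would use $\kappa\equiv\lambda$. Like $p^\delta$, the kernel $p^\sharp$ does not depend on the target.

**Theorem 3.3 (flow boosting).** Under Assumptions 1–2, there is $\delta_0>0$, depending only on $A$, such that the following hold for all $K\ge2$ and $0<\varepsilon\le\delta\le\delta_0$.

1. The weights $w^\sharp$ are admissible and equal $(1+O(\delta))\,\delta b$ entrywise.
2. For $x,y$ in different clusters, $T^\sharp(x,y)=(1+O(\delta))\,T^\varepsilon(x,y)/\lambda$.
3. If Assumption 3 holds and Assumption 4 holds at level $\varepsilon$, then $t_{\rm hit}(p^\sharp)=O(KM/\delta)$ and
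$$\mathbb E_{\mathcal D}H^\sharp=(1+O(\delta))\,\frac{\varepsilon}{\delta}\,\mathbb E_{\mathcal D}H^\varepsilon=\Theta\!\left(\frac{KM}{\delta}\right).$$

At $\delta=\delta_0$ the hitting time is $\Theta(KM)$, compared with $\widetilde\Theta(KM^2)$ previously. Only $O(K)$ of the $\Theta(KM)$ rows change, each by $O(\delta)$ in total variation. Theorem 5.1 shows that this tradeoff is optimal for reweightings of the sparse edges.

The boost can be implemented by PPO-Clip (Schulman et al., 2017) with a state-dependent clip level. We follow the population setting of Kim et al. The policy $\hat p_{\mathbf W}$ is a tabular softmax initialized at $p^\varepsilon$, with logit $-\infty$ on non-edges. We take as given the set $E_s$, which is the output sought by their search procedure. The objective is
$$L(\mathbf W)=\mathbb E_{X_0\sim\pi,\;X_1\sim p^\varepsilon(X_0,\cdot)}\left[\min\left\{\frac{\hat p_{\mathbf W}(X_0,X_1)}{p^\varepsilon(X_0,X_1)},\ \hat\kappa(X_0)\right\}1_{\{(X_0,X_1)\in E_s\}}\right].$$
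A term has zero gradient once it reaches its clip level.

**Proposition 3.4 (convergence of PPO-Clip).** In the setting of Theorem 3.3(3), suppose $|\log(\hat\kappa/\kappa)|\le K^{-1/2}$ at every source of a sparse edge. Sign gradient ascent on $L$ with step size $K^{-1/2}$ stops after $O(\sqrt K\log(2\lambda))$ iterations, at a kernel with $t_{\rm hit}=O(KM/\delta)$.

The levels $\kappa$ are obtained by solving the stationary equations of the pretrained model and of its clusters. We do not analyze the cost of estimating them from samples.

## 4 Distillation with Arbitrary Entry Points

Kim et al. distill CoT into a $K$-state model with hitting time $O(K)$ (their Theorem 4.3). They assume that all edges into a cluster end at one state, which is joined to each exit by a path of constant probability. A different student model needs neither condition.

Record the label pairs $([X_t],[X_{t+1}])$ along a stationary run of $p^\varepsilon$. The kernel minimizing population cross-entropy on these pairs is their conditional law $\bar p^\varepsilon$. Remove idle steps by setting
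$$p^{\rm dist}=\mathrm I+\Lambda(\bar p^\varepsilon-\mathrm I),\qquad \Lambda^{-1}=\max_k\,(1-\bar p^\varepsilon(k,k)).$$

**Corollary 4.1 (distilled CoT).** Let $\varepsilon\le1/2$ and suppose Assumptions 1, 2 and 4 hold. Then $\Lambda=\Theta(M/\varepsilon)$. For $k\ne\ell$, the entry $p^{\rm dist}(k,\ell)$ is $\Theta(1)$ on arcs of $\Gamma$ and zero otherwise. Moreover,
$$t_{\rm hit}(p^{\rm dist})=O(K),\qquad H^\varepsilon(x,y)=\Lambda H^{\rm dist}([x],[y])+O(KM).$$

Thus the student also predicts the hitting times of the teacher.

## 5 No Reweighting is Faster

### 5.1 Adaptive Guidance

A *$\delta$-guided reasoner* chooses weights $w_t$ with $|w_t|\le\delta$ at each time $t$, and samples its next state from $p_{w_t}$. The choice may depend on the whole model, the target and the history. This covers guidance of the hard steps by a process reward model. It does not allow rewinding to an earlier state.

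**Theorem 5.1 (limit of guidance).** Under Assumptions 1–2 there is $c>0$, depending only on $A$, such that every $\delta$-guided reasoner with $\delta\le1/2$ satisfies
$$\mathbb P_x\big(\tau_y<c\,d(x,y)M/\delta\big)\le e^{-c\,d(x,y)}.$$
Under Assumption 3, its mean cost is therefore $\Omega(KM/\delta)$.

Hence flow boosting is optimal up to a constant at each $\delta$ in its range. Parallel sampling does not avoid the bound. When $d(x,y)=\Omega(K)$, it takes $e^{\Omega(K)}$ rollouts for the fastest to beat the stated threshold with constant probability.

### 5.2 Arbitrary Cluster Graphs

Without Assumption 4, it may help to change the relative flows as well. Let $\mathsf H(\Gamma)$ be the infimum of $t_{\rm hit}(Q)$ over irreducible kernels $Q$ supported on the arcs of $\Gamma$.

**Theorem 5.2 (optimal reweighting).** Under Assumptions 1–2, for every $0<\delta\le1/2$,
$$\inf_{w\text{ admissible},\ |w|\le\delta}t_{\rm hit}(p_w)=\Theta\!\left(\frac{M}{\delta}\,\mathsf H(\Gamma)\right).$$

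For example, if $\Gamma$ has a Hamiltonian cycle, some reweighting attains $O(KM)$, however poorly the base model explores.

## 6 Conclusion

The hitting-time law of metastable CoT holds without logarithmic loss, for any number of clusters, and up to constant probabilities of hard steps. To realize the resulting speedup, RL must take account of how a boost changes the stationary flows. A uniform boost can create exponentially deep traps, while a proportional increase of the flows is optimal.

**Future directions.** The main remaining question is whether on-policy RL can learn the multipliers (3) at a sample cost comparable to search. It would also be useful to understand updates that change the easy steps.

## A Additional Related Works

**Markov models of reasoning.** The model, Assumptions 3–4, and the use of sign-gradient PPO on sparse edges are due to Kim et al. (2025). The quantity $q_\star$ goes back to Betz and Le Roux (2016). Wei and Kim (2026) separate RL from supervised fine-tuning on a branching graph. Wang et al. (2026) study the sample complexity of in-context CoT. Azarmehr et al. (2026) compute optimal hitting times for test-time algorithms that can resample from visited states.

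**Nearly uncoupled chains.** For a fixed state space and $\varepsilon\to0$, the leading terms of mean passage times are known to be governed by aggregation (Hassin and Haviv, 1992; Avrachenkov and Haviv, 2004). What Theorem 2.1 adds is an explicit error that is uniform in $K$ and remains bounded at constant coupling. General entrywise perturbation bounds grow with the number of states (O'Cinneide, 1993). Michel and Siegle (2024) and Hilder et al. (2026) bound coarse-graining errors for distributions. The large effect of small biases on a walk was studied by Azar et al. (1996).

**Origins of the techniques.** The description of nonreversible commute times by a bilinear form and its adjoint appears in Doyle and Steiner (2011) and Gaudillière and Landim (2014). Testing an error against an adjoint solution is the standard duality argument of finite element analysis. Exact flow balance is also central to the approximation of directed Laplacians (Cohen et al., 2017). Parametrizing policies by stationary flows goes back to Manne (1960). Accelerating rare transitions while keeping their relative frequencies is the aim of accelerated molecular simulation (Voter, 1997; Chatterjee and Voter, 2010).

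## B Preliminaries

We write $e^{\pm t}$ for a factor in $[e^{-t},e^t]$.

### B.1 Hitting Time Identities

The following facts are standard for finite irreducible chains (Aldous and Fill, 2002, Chapter 2). First-step analysis and Kac's formula $\mathbb E_y\tau_y^+=1/\pi(y)$ give
$$(\mathrm I-p)H(\cdot,y)=1-1_y/\pi(y).\tag{4}$$
In particular, $\mu_k(y)\ge1/(1+h)$. For a stopping time $\tau$ of finite mean, Dynkin's formula states that $f(z)-\mathbb E_zf(X_\tau)=\mathbb E_z\sum_{t<\tau}(\mathrm I-p)f(X_t)$. Together with (4), it yields
$$\mathbb E_z\sum_{t<\tau}1_{\{X_t=y\}}=\pi(y)\big(\mathbb E_z\tau+\mathbb E_zH(X_\tau,y)-H(z,y)\big).\tag{5}$$
So a round trip between $x\neq y$ visits each state $z$ on average $\pi(z)T(x,y)$ times, and uses each edge $(z,z')$ on average $\pi(z)p(z,z')T(x,y)$ times. The number of visits to $x$ is geometric, hence
$$\pi(x)\,\mathbb P_x(\tau_y<\tau_x^+)=1/T(x,y).\tag{6}$$

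**Lemma B.1.** If $\mu_k=\Theta(1/M)$ and each $P=p^0|_{C_k}$ has pseudo-spectral gap at least $\gamma$, then $h=O(M/\gamma)$.

*Proof.* Let $\Pi$ be the projection onto constants in $L^2(\mu_k)$. The pseudo-spectral gap is $\max_{m\ge1}(1-\|P^m-\Pi\|^2)/m$ (Paulin, 2015). Hence $\|P^m-\Pi\|\le1-m\gamma/2$ for some $m$, and submultiplicativity gives $\sum_{t\ge0}\|P^t-\Pi\|\le2/\gamma$. The matrix $Z=\sum_{t\ge0}(P^t-\Pi)$ therefore satisfies $|Z(x,y)|\le(2/\gamma)\sqrt{\mu_k(y)/\mu_k(x)}$. The claim follows from the standard formula $H^0(x,y)=(Z(y,y)-Z(x,y))/\mu_k(y)$. ∎

### B.2 Change of Measure

Let $P,P'$ be probability laws. Data processing gives $\mathrm{KL}(P\|P')\ge P(B)\log(1/P'(B))-\log2$ for any event $B$. Thus
$$P'(B)\ge\exp\left(-\frac{\mathrm{KL}(P\|P')+\log2}{P(B)}\right).\tag{7}$$
If $P'=e^{\pm t}P$ pointwise, Hoeffding's lemma applied to $\log(P'/P)$ gives $1\le\exp(-\mathrm{KL}(P\|P')+t^2/2)$. Hence
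$$\mathrm{KL}(P\|P')\le t^2/2.\tag{8}$$

## C Nonperturbative Analysis of Metastable Dynamics

Fix an admissible $w$. Let $F(z,z')=\pi(z)p_w(z,z')$ be the stationary flow. Let $\Phi_k$ be the total flow leaving $C_k$, which equals the total flow entering it.

### C.1 A Single Sojourn

A *sojourn* is a maximal time interval spent in one cluster. Let $\sigma$ be the time of the first exit from the initial cluster, and let $G(z,x)=\mathbb E_z\sum_{t<\sigma}1_{\{X_t=x\}}$.

**Lemma C.1.** For $z,x\in C_k$,
$$\mathbb P_z(\tau_x<\sigma)\ge e^{-4\theta},\qquad e^{-4\theta}\frac{r_k}{\mu_k(x)}\le\mathbb P_x(\sigma<\tau_x^+)\le\frac{r_k}{\mu_k(x)}.\tag{9}$$
Consequently,
$$G(z,x)=e^{\pm4\theta}\frac{\mu_k(x)}{r_k},\quad \mathbb E_z\sigma=\frac{e^{\pm4\theta}}{r_k},\quad \pi(x)=e^{\pm4\theta}\frac{\Phi_k\mu_k(x)}{r_k},\quad \pi(C_k)=e^{\pm4\theta}\frac{\Phi_k}{r_k}.\tag{10}$$

*Proof.* Before $\sigma$, the chain is a $p^0$-walk killed with probability $a(X_t)$ at time $t$. We have $1-a\ge e^{-2a}$ on $[0,1/2]$. For a stopping time $\tau$ of the $p^0$-walk with finite mean, Jensen's inequality and (5) therefore give
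$$\mathbb E^0_z\prod_{t<\tau}(1-a(X_t))\ge\exp\big(-2r_k(\mathbb E_z^0\tau+h)\big).\tag{11}$$
Taking $\tau=\tau_x$ proves the first bound in (9). For the second, telescoping gives
$$\mathbb P_x(\sigma<\tau_x^+)=\mathbb E^0_x\sum_{t<\tau_x^+}a(X_t)\prod_{t<t'<\tau_x^+}(1-a(X_{t'})).$$
On $\{t<\tau_x^+\}$, the conditional mean of the product given $X_0,\dots,X_{t+1}$ is $\mathbb P_{X_{t+1}}(\tau_x<\sigma)\in[e^{-4\theta},1]$. Also $\mathbb E_x^0\sum_{t<\tau_x^+}a(X_t)=r_k/\mu_k(x)$ by (5). This proves (9).

The estimate of $G$ follows from $G(z,x)=\mathbb P_z(\tau_x<\sigma)/\mathbb P_x(\sigma<\tau_x^+)$. Let $F_{\rm in}(z)$ be the flow entering $z$ from other clusters. On $C_k$, stationarity reads $\pi(\mathrm I-p_w|_{C_k})=F_{\rm in}$. Thus $\pi(x)=\sum_{z\in C_k}F_{\rm in}(z)G(z,x)$, which gives the estimate of $\pi(x)$. Summing over $x$ gives the other two estimates. ∎

### C.2 Comparison with the Aggregated Chain

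Define the bilinear form
$$\mathcal E(f,g)=\sum_z\pi(z)g(z)(\mathrm I-p_w)f(z)=\sum_{z,z'}F(z,z')\,f(z')\,(g(z')-g(z)).\tag{12}$$
The second equality uses stationarity. Writing $\nabla_ef=f(z)-f(z')$ for $e=(z,z')$, we also have $\mathcal E(f,f)=\frac12\sum_eF(e)(\nabla_ef)^2$.

Let $V$ be the space of functions that are constant on each cluster. The restriction of $\mathcal E$ to $V\times V$ is exactly the corresponding form of $\bar p_w$. Let $\mathrm{osc}_jf=\max_{C_j}f-\min_{C_j}f$.

**Lemma C.2.** For $f:S\to\mathbb R$, put $s(z)=\pi(z)(\mathrm I-p_w)f(z)$ and $s_j=\sum_{z\in C_j}|s(z)|$. Then
$$\Big(\sum_j\Phi_j(\mathrm{osc}_jf)^2\Big)^{1/2}\le\eta\left[\Big(\sum_j s_j^2/\Phi_j\Big)^{1/2}+\sqrt{2\mathcal E(f,f)}\right].$$

*Proof.* Put $m(z)=\pi(z)(1-a(z))$. The definition of $p_w$ gives
$$m(z)(\mathrm I-p^0)f(z)=s(z)-\sum_{z':(z,z')\in E_s}F(z,z')(f(z)-f(z')).$$
Apply Dynkin's formula to the $p^0$-walk run from one state of $C_j$ until it hits another. By (5), this walk visits $z$ at most $2h\mu_j(z)$ times on average. Hence
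$$\mathrm{osc}_jf\le2h\sum_{z\in C_j}\mu_j(z)\,|(\mathrm I-p^0)f(z)|.$$
By (10) and $a\le1/2$, we have $\mu_j(z)\le2e^{4\theta}r_jm(z)/\Phi_j$. Let $E_j$ be the set of sparse edges leaving $C_j$, whose total flow is $\Phi_j$. Combining these bounds and applying Cauchy–Schwarz,
$$\sqrt{\Phi_j}\,\mathrm{osc}_jf\le\frac{\eta}{\sqrt{\Phi_j}}\Big(s_j+\sum_{e\in E_j}F(e)|\nabla_ef|\Big)\le\eta\left[\frac{s_j}{\sqrt{\Phi_j}}+\Big(\sum_{e\in E_j}F(e)(\nabla_ef)^2\Big)^{1/2}\right].$$
Take the Euclidean norm over $j$ and use the triangle inequality. ∎

**Proof of Theorem 2.1.** Write $T=T(x,y)$ and $\bar T=\bar T(k,\ell)$. Let $g=H(\cdot,y)$ and $u=H(\cdot,y)-H(\cdot,x)$. By (4), every function $\phi$ satisfies
$$\mathcal E(g,\phi)=\pi(\phi)-\phi(y),\qquad \mathcal E(u,\phi)=\phi(x)-\phi(y),\tag{13}$$
where $\pi(\phi)=\sum_z\pi(z)\phi(z)$. Regard $\bar g=\bar H(\cdot,\ell)$ and $\bar u=\bar H(\cdot,\ell)-\bar H(\cdot,k)$ as elements of $V$. They satisfy the same identities for $\phi\in V$.

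*The adjoint solution.* Since $\bar p_w$ is irreducible, every row vector of total mass zero lies in the row space of $\mathrm I-\bar p_w$. So there is $v\in V$ with
$$\mathcal E(\phi,v)=\phi(x)-\phi(y)\qquad\text{for all }\phi\in V.\tag{14}$$
Identities (13) and (14) imply
$$\mathcal E(v,v)=\mathcal E(u,v)=v(x)-v(y)=\mathcal E(\bar u,v)=\bar T,\qquad \mathcal E(g,v)=\mathcal E(\bar g,v)=\bar H(k,\ell).$$

*The error bound.* Given $f$, choose $\hat f\in V$ that agrees with $f$ at $x$, at $y$, and at one state of each remaining cluster. By (14),
$$\mathcal E(f,v)-(f(x)-f(y))=\mathcal E(f-\hat f,v).$$
Because $v\in V$, only sparse edges contribute to the last expression in (12). Those entering $C_j$ carry total flow $\Phi_j$, and $|f-\hat f|\le\mathrm{osc}_jf$ on $C_j$. Cauchy–Schwarz gives
$$|\mathcal E(f,v)-(f(x)-f(y))|\le\sqrt{2\bar T}\,\Big(\sum_j\Phi_j(\mathrm{osc}_jf)^2\Big)^{1/2}.\tag{15}$$
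A round trip between $z\in C_j$ and $z'\notin C_j$ leaves $C_j$ at least once, and on average $\Phi_jT(z,z')$ times. Thus $1/\Phi_k,1/\Phi_\ell\le T$, and $1/\Phi_j\le T_{\max}$ for all $j$.

*Commute times.* Take $f=u$. Then $s=1_x-1_y$ and $\mathcal E(u,u)=u(x)-u(y)=T$. Lemma C.2 and (15) yield
$$|\bar T-T|\le\eta\sqrt{2\bar T}\cdot2\sqrt{2T}=4\eta\sqrt{T\bar T}.$$
The first claim follows from $|\log t|\le|t^{1/2}-t^{-1/2}|$.

*Hitting times.* Take $f=g$. Then $s=\pi-1_y$, so $\sum_js_j\le2$. Also $\mathcal E(g,g)=\pi(g)\le T_{\max}$. Hence
$$|\bar H(k,\ell)-H(x,y)|\le\eta\sqrt{2\bar T}\,(2+\sqrt2)\sqrt{T_{\max}}\le5\eta\sqrt{\bar T\,T_{\max}}.\qquad∎$$

**Proof of Corollary 2.2.** We have $r_k\le A^2\delta/M$, so $\theta\le A^3\delta$ and $\eta=O(\delta)$. The triangle inequality bounds a hitting time within a cluster by two hitting times between different clusters. Theorem 2.1 therefore gives the first part of (1), and the second part when $[x]\ne[y]$.

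If $[x]=[y]$, then (9) gives
$$H(x,y)\le\mathbb E_x[\tau_y\wedge\sigma]+\mathbb P_x(\sigma<\tau_y)\,t_{\rm hit}\le h+4\theta\,t_{\rm hit}.$$
This is $O(\delta)t_{\rm hit}$, since $t_{\rm hit}\ge\mathbb E_x\sigma=\Omega(M/\delta)$.

For (2), take $x\in C_k$ and $y\in C_\ell$. The strong Markov property and (9) show that $\mathbb P_x(\tau_{C_\ell}<\tau_x^+)=e^{\pm4\theta}\,\mathbb P_x(\tau_y<\tau_x^+)$. By (6), (10) and Theorem 2.1, this equals
$$\frac{e^{O(\varepsilon)}}{\pi(C_k)\,\mu_k(x)\,\bar T(k,\ell)}.$$
Multiply by $\mu_k(x)^2$ and sum over $x$. ∎

### C.3 Hitting Times and Distillation

Say that an admissible $w$ has *level* $\delta$ if $w=\Theta(\delta)b$ entrywise. Under Assumptions 1–2, such weights have $r_k=\Theta(\delta/M)$. By (10),
$$\text{every sojourn of }p_w\text{ or }\bar p_w\text{ has conditional mean length }\Theta(M/\delta),\tag{16}$$
whatever the entry point and the past.

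**Proof of Theorem 3.1.** Part 1 follows from (1) and (2).

For part 2, choose $k_0$ with $\pi(C_{k_0})\ge1/K$. Assumption 4 and (2) give $\bar T(k_0,\ell)=O(KM/\varepsilon)$ for every $\ell$. Passing through $k_0$ shows that $t_{\rm hit}(\bar p^\varepsilon)=O(KM/\varepsilon)$. Both claims now follow from (1).

For part 3, either chain must complete $d(x,y)$ sojourns before reaching the target. By (16) and Assumption 3, both mean hitting times are $\Omega(KM/\varepsilon)$. Combine this with part 2. ∎

**Remark C.3 (the remainder is optimal).** Let $K,M\ge3$ and arrange the clusters in a directed cycle, with $p^0$ uniform on each. Each cluster is entered at a state $x^\circ$ and left from another state $x^+$, with $b=1$. Assumption 4 holds by (9), since after an exit the chain visits every other cluster before returning.

The mean holding time of $\bar p^\varepsilon$ is $\pi(C_k)/\Phi_k=\mathbb E_{x^\circ}\sigma=1+M/\varepsilon$. So from the entry state $x$ of $C_k$, the mean time to reach $C_\ell$ is exactly $\bar H(k,\ell)$. A third state $y\in C_\ell$ is missed during the first sojourn there with probability $\varepsilon/(1+\varepsilon)$, which forces another lap. Thus $H(x,y)-\bar H(k,\ell)\ge(K-1)M/(1+\varepsilon)$.

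**Proof of Corollary 4.1.** By (10), $\pi(x)/\pi(C_k)=\Theta(1/M)$ on $C_k$. So $\bar p^\varepsilon(k,\ell)=\Theta(\varepsilon/M)$ on arcs of $\Gamma$, and its other off-diagonal entries vanish. This gives the claims about $\Lambda$ and the entries of $p^{\rm dist}$. By (4), multiplying $\mathrm I-\bar p^\varepsilon$ by $\Lambda$ divides all hitting times by $\Lambda$. Apply Theorem 3.1(2). ∎

## D Proofs for Boosting and RL

Let $Y_0,Y_1,\dots$ be the clusters of the successive sojourns, which we call the *itinerary*. Let $N_\ell$ and $N_\ell^+$ be its hitting and return times to $\ell$.

### D.1 Upper Bound for Uniform Boosting

**Lemma D.1.** Under Assumptions 1–2, let $w,w'$ have levels $\varepsilon,\delta$, with $t_{\rm hit}(p_w)=O(KM/\varepsilon)$. Suppose that, from every initial state and for all $n$, the laws $P,P'$ of $Y_{0:n}$ under $p_w,p_{w'}$ satisfy $\mathrm{KL}(P\|P')\le Dn$. Then $t_{\rm hit}(p_{w'})\le O(KM/\delta)e^{O(DK)}$.

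*Proof.* Fix $y\in C_\ell$. By (16), $\mathbb E_xN_\ell=O(K)$ under $p_w$. So there is $n=O(K)$ with $P(N_\ell\le n)\ge1/2$ from every initial state. By (7), $P'(N_\ell\le n)\ge e^{-2Dn}/4$.

By (9), a sojourn in $C_\ell$ contains $y$ with probability $\Omega(1)$. Under $p_{w'}$, each block of $n+1$ sojourns therefore contains $y$ with conditional probability $\Omega(e^{-2Dn})$. The expected number of sojourns needed is $O(K)e^{2Dn}$, and (16) finishes the proof. ∎

**Proof of Theorem 3.2(1).** Define a stochastic matrix $Q$ with zero diagonal by
$$Q(k,\ell)\ \propto\sum_{x\in C_k,\,y\in C_\ell}\mu_k(x)b(x,y).$$
A sojourn of $p^\varepsilon$ started at $z$ ends through the edge $(x,y)$ with probability $G(z,x)\,\varepsilon b(x,y)$. Apply (10) and average over the entry point to obtain
$$\mathbb P^\varepsilon(Y_{n+1}=\ell\mid Y_{0:n})=e^{O(\varepsilon)}Q(Y_n,\ell).\tag{17}$$
The same holds at level $\delta$ with the same $Q$. By (8) and the chain rule for relative entropy, Lemma D.1 applies with $D=O(\delta^2)$. ∎

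### D.2 Lower Bound for Uniform Boosting

**Proof of Theorem 3.2(2).** Let $W$ be the power of two in $[8/\delta,16/\delta)$, and put $\beta=1/W$. Let $L$ be the largest even integer with $20LW\le K$. When $\delta^2K$ is large enough,
$$L\ge K/(40W)\ge W.\tag{18}$$

*The cluster graph.* The *core* vertices are pairs $(i,\omega)$, with layer $i\in\mathbb Z_{2L}$ and $\omega$ a binary word of length $\log_2W$. Four arcs leave $(i,\omega)$. Each changes the layer by $+1$ or $-1$, deletes the first bit of $\omega$, and appends $0$ or $1$.

Subdivide every arc once, which gives $10LW\le K/2$ vertices in total. Then subdivide one arc ending in layer $L$ further, until there are exactly $K$ vertices. Put $X_{\rm in}$ in the first subdividing vertex of this long arc and $X_{\rm out}$ in a core vertex of layer $0$. Their distance is at least $K/2$.

*The clusters.* Replace each vertex by a cluster of $M$ states on which $p^0$ is uniform. Mark three distinct states $x^+,x^-,x^\circ$ in each cluster, and place the sparse edges as follows.

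- In a core cluster, the two forward arcs start at $x^+$, each with $b=(1+\beta)/4$. The two backward arcs start at $x^-$, each with $b=(1-\beta)/4$.
- In a subdividing cluster, the only outgoing edge starts at $x^+$ and has $b=1$.
- Edges into core clusters of layers $L+1,\dots,2L-1$ end at $x^-$. All other edges end at $x^\circ$.

Assumptions 1–3 hold with an absolute constant, and any two clusters are joined by at most one edge.

The original Assumption 1 of Kim et al. concerns the chain watched only on $C_k$. At any level up to $1/2$, this chain has all entries at least $1/(2M)$. Its stationary law $\pi(\cdot\mid C_k)$ is $\Theta(1/M)$ by (10). Each row thus dominates a constant multiple of the stationary law. So its norm on mean-zero functions is $1-\Omega(1)$, and its pseudo-spectral gap is $\Omega(1)$, as that assumption requires.

*Step 1: the commute times of $Q$ are $O(K)$.* Watch $Q$ on the core. The layer moves forward with probability $(1+\beta)/2$, and the word receives independent fair bits. The stationary law is uniform.

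Fix a target $(i,\omega)$ and any starting vertex. Run for $\log_2W$ steps, and then until layer $i$ has been visited $W$ times. The first visit takes at most $2L/\beta$ steps on average, because the drift is $\beta$. Each return takes $2L$ steps on average by Kac's formula. So this trial has mean length $O(LW)$.

Condition on the layer process, and let $Z$ count those of the $W$ visits at which the word is $\omega$. Each visit is a match with probability $1/W$. Given a match, the probability of another one $t$ steps later is at most $2^{-t}+1/W$. Hence $\mathbb EZ=1$ and $\mathbb EZ^2\le1+2(1+1)=5$, so $\mathbb P(Z>0)\ge1/5$. Repeating the trial shows that all hitting times of the core chain are $O(LW)$.

Each core arc carries flow $\Theta(1/(LW))$, so a round trip between core vertices uses it $O(1)$ times on average. After subdivision, these round trips therefore have mean length $O(K)$. The stationary law of $Q$ is $\Theta(1/K)$ everywhere, since each arc has probability at least $1/8$. A subdividing vertex is reached from the tail of its arc, before returning there, with probability at least $1/8$. By (6) and the triangle inequality, all commute times of $Q$ are $O(K)$.

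*Step 2: Assumption 4 holds for $\varepsilon\le K^{-1/2}$.* Fix $k\neq\ell$. By Step 1 and (6), the $Q$-chain started at $k$ has $N_\ell<N_k^+$ with probability $\Omega(1)$. By Markov's inequality, the event $B=\{N_\ell<N_k^+,\ N_\ell\le n\}$ still has probability $\Omega(1)$ for some $n=O(K)$.

By (17) and (8), the relative entropy of $n$ steps of $Q$ with respect to the itinerary of $p^\varepsilon$ is $O(\varepsilon^2K)=O(1)$. Thus (7) gives $\mathbb P_x^\varepsilon(B)=\Omega(1)$ for every $x\in C_k$.

A return to $x$ before $\sigma$ restarts the chain without changing the itinerary. So $B$ is independent of $\{\sigma<\tau_x^+\}$ under $\mathbb P_x^\varepsilon$. By (9),
$$\mathbb P^\varepsilon_x(\tau_{C_\ell}<\tau_x^+)\ge\mathbb P^\varepsilon_x(\sigma<\tau_x^+)\,\mathbb P^\varepsilon_x(B)=\Omega(\varepsilon).$$
Therefore $q_\star^\varepsilon(k,\ell)=\Omega(\varepsilon/M)$.

*Step 3: $p^\delta$ is trapped near layer $L$.* A core cluster entered at $x^\circ$ is left forward with probability exactly $(1+\beta)/2$. If it is entered at $x^-$, this probability is
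$$\Big(1-\frac{\delta(1-\beta)}2\Big)\frac{1+\beta}2\le\frac{1+\beta}2-\frac\delta8\le\frac{1-\beta}2.$$
So at distance $j\in\{1,\dots,L-1\}$ from layer $L$, on either side, the next core step increases the distance with probability at most $(1-\beta)/2$.

Put $\rho=(1+\beta)/(1-\beta)\ge e^{2\beta}$ and $\psi(j)=\sum_{i=0}^{j-1}(j-i)\rho^i$. The increments $\Delta_j=\psi(j+1)-\psi(j)$ satisfy $\Delta_0=1$ and $\Delta_j=1+\rho\Delta_{j-1}$. In one core step, the expected increase of $\psi$ is $1$ at $j=0$. At $j\ge1$ it is at most
$$\tfrac{1-\beta}2\Delta_j-\tfrac{1+\beta}2\Delta_{j-1}=\tfrac{1-\beta}2\le1.$$
The chain first meets the core in layer $L$. By optional stopping and (18), the expected number of core steps needed to reach layer $0$ is at least
$$\psi(L)\ge\frac{L^2}8\rho^{L/2}\ge\frac K{320}\exp\Big(\frac K{40W^2}\Big).$$
Since $W<16/\delta$, the claim follows from (16). ∎

### D.3 Flow Boosting and PPO-Clip

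**Proof of Theorem 3.3.** By (10), $\pi/\nu=e^{\pm8\theta}=1+O(\varepsilon)$. Hence $\pi^\sharp/\nu=1+O(\delta)$ and, for small $\delta$, $\kappa/\lambda=1+O(\delta)$. Choose $\delta_0\le1/100$ so that $\pi^\sharp>0$ and $\kappa/\lambda\in[1/2,2]$. This proves part 1.

Since $\pi^\sharp(x)w^\sharp(x,y)=\lambda\pi(x)\,\varepsilon b(x,y)$, the definition of $p_w$ gives the exact identity
$$\pi^\sharp(x)p^\sharp(x,y)=(1-\lambda)\,\nu(x)p^0(x,y)+\lambda\,\pi(x)p^\varepsilon(x,y).$$
We have $\nu p^0=\nu$ and $\pi p^\varepsilon=\pi$. Summing over $x$ therefore shows that $\pi^\sharp$ is stationary for $p^\sharp$. Moreover $\pi^\sharp(C_k)=\pi(C_k)$, and the flow on each sparse edge is multiplied by $\lambda$. Thus
$$\mathrm I-\bar p^\sharp=\lambda(\mathrm I-\bar p^\varepsilon),\qquad\text{so}\qquad \bar H^\sharp=\bar H^\varepsilon/\lambda.$$
Applying Theorem 2.1 to both chains proves part 2. Applying (1) to both gives
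$$t_{\rm hit}(p^\sharp)=\Theta(t_{\rm hit}(p^\varepsilon)/\lambda),\qquad \lambda H^\sharp(x,y)=H^\varepsilon(x,y)+O(\delta)\,t_{\rm hit}(p^\varepsilon).$$
Part 3 follows from Theorem 3.1, with the lower bound supplied by (16) and Assumption 3. ∎

**Proof of Proposition 3.4.** Put $\zeta=K^{-1/2}$. Rows without sparse edges have zero gradient. Consider another row $x$, with initial sparse mass $a(x)$ and current sparse mass $\hat a(x)$. While no term in this row is clipped, the derivative of $L$ in the logit of $(x,y)$ is
$$\pi(x)\,\hat p_{\mathbf W}(x,y)\,\big(1_{\{(x,y)\in E_s\}}-\hat a(x)\big).$$
As in Kim et al., each iteration raises the sparse logits by $\zeta$ and lowers the other finite logits by $\zeta$. So the kernel keeps the form $p_{\hat w}$. All sparse entries of the row have the same ratio $R=\hat a(x)/a(x)$ to their initial values, and they reach the clip level together.

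Each iteration multiplies the odds $\hat a/(1-\hat a)$ by $e^{2\zeta}$, and multiplies $R$ by at most that factor. We have $\hat\kappa\le2e\lambda$ and $\hat\kappa a\le1/2$. So the row stops within $O(\zeta^{-1}\log(2\lambda))$ iterations, at the first time that $R\ge\hat\kappa(x)$.

Note that $\kappa\ge1$, because $\lambda\pi-\pi^\sharp=(\lambda-1)\nu\ge0$. Hence the final ratio is $e^{\pm3\zeta}\kappa(x)$, even if the row never moves. Thus $\hat w=e^{\pm3\zeta}w^\sharp$ and $|\hat w|\le2e^3\delta_0<1/2$.

Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(p^\sharp(x,\cdot)\,\|\,p_{\hat w}(x,\cdot)\big)\le\sum_{y:(x,y)\in E_s}\frac{(w^\sharp(x,y)-\hat w(x,y))^2}{\hat w(x,y)}+\frac{(a^\sharp(x)-\hat a(x))^2}{1-\hat a(x)}=O(\zeta^2)\,a^\sharp(x).$$
Under $p^\sharp$, the expected sum of $a^\sharp(X_t)$ over $n$ sojourns equals the number of exits, which is $n$. By the chain rule and data processing, the laws of $Y_{0:n}$ have relative entropy $O(\zeta^2n)$. Apply Lemma D.1 to $w^\sharp$ and $\hat w$, both of level $\delta$, with $D=O(1/K)$. ∎

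## E Proofs for Optimality Results

**Proof of Theorem 5.1.** Generate each sojourn from a $p^0$-walk and independent uniform variables $U_t$. The reasoner exits when $U_t$ falls below the sparse mass it has chosen at the current state. It therefore cannot exit before the walk is at a source of a sparse edge with $U_t\le\delta$.

Apply (11) with $a=\delta$ on the sources, $a=0$ elsewhere, and $\tau=\lceil M/\delta\rceil$. Here $r_k\le A^2\delta/M$. So, conditionally on the past, each sojourn lasts at least $M/\delta$ steps with probability at least some constant $c_1>0$. Call such a sojourn long. If a sojourn never ends, count it and all later ones as long.

Put $d=d(x,y)$. The first $d$ sojourns must be completed by time $\tau_y$. The number of long ones among them stochastically dominates $\mathrm{Bin}(d,c_1)$. By the Chernoff bound, it is at least $c_1d/2$ except with probability $e^{-c_1d/8}$. This proves the tail bound with $c=c_1/8$. It follows that $\mathbb E_x\tau_y\ge c(1-e^{-c})\,dM/\delta$, and we average over $\mathcal D$. ∎

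**Proof of Theorem 5.2.** *Lower bound.* Let $w$ be admissible with $|w|\le\delta$. The jump chain of $\bar p_w$ is irreducible and supported on $\Gamma$. By (10), the mean holding times of $\bar p_w$ are $\pi(C_k)/\Phi_k=\Omega(M/\delta)$. Hence $t_{\rm hit}(\bar p_w)=\Omega(\mathsf H(\Gamma)M/\delta)$, and (1) transfers the bound to $p_w$.

*Upper bound.* Let $Q$ be an irreducible kernel supported on $\Gamma$, with stationary law $\xi$. Put $\alpha=\delta/(2(1+h))$. We construct $w$ with $\bar p_w=(1-\alpha)\mathrm I+\alpha Q$.

For each arc $(k,\ell)$, assign the flow $J=\alpha\xi_kQ(k,\ell)$ to one sparse edge from $C_k$ to $C_\ell$, and zero to any others. Let $J_{\rm in}(z)$ and $J_{\rm out}(z)$ be the total assigned flows into and out of $z$. Both have mass $\alpha\xi_k$ on $C_k$. So there is a unique row vector $m$ with
$$m(\mathrm I-p^0)=J_{\rm in}-J_{\rm out},\qquad m(C_k)=(1-\alpha)\xi_k\ \text{ for all }k.$$
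For $y\in C_k$, pair this equation with $H^0(\cdot,y)$ on $C_k$. By (4), we get $m(C_k)-m(y)/\mu_k(y)\le\alpha\xi_kh$. Therefore
$$m(y)\ge\mu_k(y)\,\xi_k\,(1-\alpha(1+h))\ge\frac{\xi_k}{2(1+h)}.$$

Set $\pi=m+J_{\rm out}$ and $w(x,y)=J(x,y)/\pi(x)$. Then $a=J_{\rm out}/\pi\le2\alpha(1+h)=\delta$. Since $Q$ is irreducible, $w$ is admissible. Moreover,
$$\pi p_w=mp^0+J_{\rm in}=m+J_{\rm out}=\pi,\qquad \pi(C_k)=\xi_k.$$
So the aggregated kernel is $(1-\alpha)\mathrm I+\alpha Q$, whose maximal hitting time is $t_{\rm hit}(Q)/\alpha$. By (1), $t_{\rm hit}(p_w)=O(t_{\rm hit}(Q)M/\delta)$. Taking the infimum over $Q$ completes the proof. ∎
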